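# Exponential turnpike and near-optimal linear stochastic MPC with active VaR or CVaR state constraints and Gaussian-smoothed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk constraints matter most when they remain active in steady state, and little is known about the optimal performance of stochastic model predictive control (MPC) in this case. We consider controllable linear systems with an invertible system matrix, and positive definite quadratic costs plus a nonnegative Lipschitz state cost. The linear state constraints have a risk level below 1/2. They are either all chance constraints or, for convex costs, all conditional value-at-risk constraints. The disturbance and the initial state have finite variance and a nondegenerate Gaussian component, and the characteristic function of the disturbance has no zeros. We prove that strict feasibility then implies the exponential turnpike property in total variation and stochastic dissipativity, with no condition on the active constraints. Consequently, for long enough horizons, MPC over all causal controls is recursively feasible without terminal constraints and satisfies the constraints in closed loop. Its loss per step against the best admissible control is exponentially small in the horizon. An example shows that the turnpike theorem fails for constraints in expectation.

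## I. INTRODUCTION

Indirect feedback [2] gives recursive feasibility and closed-loop chance constraint satisfaction under unbounded noise. Schießl, Ou, Baumann, Faulwasser and Grüne [1] extend it to general risk measures and use stochastic dissipativity to compare its averaged cost with the optimum. They verify dissipativity, and obtain optimal performance, when the stationary solution of the *unconstrained* linear-quadratic problem already satisfies the constraints [1, Theorem 5.2]. This leaves open how optimal solutions behave when the constraints stay active, and how long a horizon MPC then needs.

Stochastic turnpike properties are known for unconstrained linear-quadratic problems [3] and follow from strict dissipativity [4]. The MPC estimates in [5], [6] assume such properties. An exponentially small loss is proved in [7] for unconstrained problems with finitely supported noise. Deterministic results on exponential turnpikes and decay of sensitivity use controllability or regularity conditions [8], [9], such as uniform linear independence of the active constraints. Exponential turnpikes are also known for mean field games without constraints on the law [10], [11], while [12], [13] study the multipliers of such constraints on a fixed horizon. To the best of our knowledge, no exponential rate has been published for chance or conditional value-at-risk (CVaR) constraints that stay active.

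All our results hold under Assumption 2.2, whose conditions are listed in the abstract. We make three contributions.

(i) We prove exponential decay of sensitivity and the exponential turnpike property (Theorems 4.5 and 4.6). We assume neither linear independence of the active constraints, nor strict complementarity, nor a second-order condition, although chance constraints are not convex in the control. The reason is that a risk-averse constraint puts a jump or a kink into the Lagrangian, whereas the noise makes all effects of later constraints analytic. The two cannot cancel (Lemma 4.4).

(ii) We show that MPC with a large horizon $N$ and no terminal constraint is recursively feasible and satisfies the constraints exactly. It loses at most $C\theta^N$ per step, with $\theta<1$, both on average and during the transient (Theorems 5.2–5.4). The comparison is with all admissible controls, including nonlinear and randomized ones.

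(iii) We show that risk aversion is needed. With constraints in expectation, optimal solutions can oscillate with an amplitude of order $1/N$ over the whole horizon.

Unlike [1], we do not treat input constraints or general risk measures. Our open-loop problems optimize over feedback laws, as in [5], [7], so they are more expensive than those in [1].

Section II states the problem and Section III the MPC scheme. Section IV proves the turnpike property, and Section V derives the closed-loop guarantees. Section VI gives the example, and Section VII concludes.

## II. PROBLEM FORMULATION

Consider the system
$$X(k+1)=AX(k)+BU(k)+W(k),\qquad X(0)=X_0, \tag{1}$$
in $\mathbb R^n$. The $W(k)$ are i.i.d. with mean zero and covariance $\Sigma_W$, and they are independent of the square integrable state $X_0$. A control $U(k)$ is a square integrable function of $X_0,W(0),\dots,W(k-1)$ and an independent uniform random seed. All optimal values therefore depend only on the law of $X_0$.

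The stage cost is
$$\ell(X,U)=\mathbb E[X^\top QX+U^\top RU+g(X)], \tag{2}$$
where $Q,R\succ0$ and $g\ge0$ is Lipschitz. The constraints are
$$\rho(c_i^\top X(k))\le p_i,\qquad i=1,\dots,m, \tag{3}$$
where $c_i\neq0$ and $\rho$ is one of
$$\mathrm{VaR}_{1-\alpha}(Z)=\inf\{t:\mathbb P(Z>t)\le\alpha\},\qquad \mathrm{CVaR}_{1-\alpha}(Z)=\min_t\ \{t+\alpha^{-1}\mathbb E(Z-t)_+\}.$$
The minimum is attained at $t=\mathrm{VaR}_{1-\alpha}(Z)$ [16].

Let $P\succ0$ be the stabilizing solution of the discrete-time Riccati equation for $(A,B,Q,R)$, and put $F(X)=\mathbb E[X^\top PX+g(X)]$. The optimal control problem is
$$\mathcal V_N(X_0)=\min_{\mathbf U}\ \sum_{k=0}^{N-1}\ell(X(k),U(k))+F(X(N))\quad\text{s.t. (1), and (3) for }k=0,\dots,N. \tag{4}$$

**Definition 2.1.** Fix $s>0$. A law is *smooth* if it is the convolution of $\mathcal N(0,s^2I)$ with a probability measure. A random vector is smooth if its law is.

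The following assumption holds throughout Sections II–V.

**Assumption 2.2.**

(i) The pair $(A,B)$ is controllable and $A$ is invertible.

(ii) For some $s>0$, both $X_0$ and $W(0)$ are smooth. The characteristic function of $W(0)$ has no zeros.

(iii) We have $\alpha\in(0,1/2)$. Either $\rho=\mathrm{VaR}_{1-\alpha}$, or $\rho=\mathrm{CVaR}_{1-\alpha}$ and $g$ is convex.

(iv) There are $\sigma>0$ and a trajectory $(\bar X,\bar U)$ from $X_0$ with bounded stage costs such that $\rho(c_i^\top\bar X(k))\le p_i-\sigma$ for all $i$ and all $k\ge0$.

Sampling a continuous-time linear system always gives an invertible $A$. Condition (ii) covers nondegenerate Gaussian noise, also with added independent outliers that occur with probability below 1/2. If $X_0$ is not smooth, the results apply after one step of $\bar U$.

We now complete the square. Put
$$S=R+B^\top PB,\quad K=-S^{-1}B^\top PA,\quad A_K=A+BK,\quad G=BS^{-1/2},$$
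and use $V=S^{1/2}(U-KX)$ as the control. Then
$$X(k+1)=Y(k)+W(k),\qquad Y(k)=A_KX(k)+GV(k), \tag{5}$$
and, with $\kappa_k=\mathbb E[|V(k)|^2+g(X(k+1))]$,
$$\ell(X(k),U(k))=\mathrm{Tr}(P\Sigma_W)+\kappa_k+F(X(k))-F(X(k+1)). \tag{6}$$
Thus (4) minimizes $\sum_{k<N}\kappa_k$.

The matrix $A_K=(I+BR^{-1}B^\top P)^{-1}A$ is invertible, and $A_K^\top PA_K\prec P$. After a change of coordinates and a decrease of $s$, we may assume $a:=\|A_K\|<1$. After scaling and deleting redundant constraints, the $c_i$ are distinct unit vectors.

Let $\mathcal R_j$ be the range of $[G,A_KG,\dots,A_K^{j-1}G]$, and let $n_i\le n$ be the least $j$ with $c_i\not\perp\mathcal R_j$. For $k<n_i$, the variable $c_i^\top X(k)$ does not depend on the control.

To treat both risk measures together, we use the following notation.

| | $r_i(X)$ | $t_i(X)$ | $\varphi_i(x,t)$ |
|---|---|---|---|
| VaR | $\mathbb P(c_i^\top X>p_i)-\alpha$ | $p_i$ | $\mathbf 1\{c_i^\top x>t\}-\alpha$ |
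| CVaR | $\mathrm{CVaR}_{1-\alpha}(c_i^\top X)-p_i$ | $\mathrm{VaR}_{1-\alpha}(c_i^\top X)$ | $t-p_i+\alpha^{-1}(c_i^\top x-t)_+$ |

Then (3) means $r(X(k))\le0$, and
$$r_i(\tilde X)\le\mathbb E\,\varphi_i(\tilde X,t_i(X)),\quad\text{with equality for }\tilde X=X. \tag{7}$$

Below, $C$ denotes constants that never depend on a horizon or a time index. We write $\|X\|_2$ for the $L^2$ norm.

Every state $X(k)$ is smooth, and we use three properties of a smooth vector $X$.

- Its density is bounded by $C$.
- A shift by $w$ changes its law by at most $C|w|$ in total variation.
- The density of $c_i^\top X$ is at most $(s\sqrt{2\pi})^{-1}$. On each bounded interval it has a positive lower bound that depends on $X$ only through a bound on $\|X\|_2$.

Hence, after changing $\sigma$, Assumption 2.2(iv) gives
$$r_i(\bar X(k))\le-\sigma,\qquad\bar\kappa_k\le\bar C\qquad\text{for all }i,k. \tag{8}$$
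Moreover, for smooth $X$,
$$c_j=-c_i\quad\Longrightarrow\quad t_i(X)+t_j(X)\ge(1-2\alpha)s\sqrt{2\pi}. \tag{9}$$
Indeed, $c_i^\top X$ lies in $[-t_j,t_i]$ with probability at least $1-2\alpha$. In the VaR case we apply this to $X_0$.

## III. STOCHASTIC MPC IN DISTRIBUTIONS

We analyze the following scheme. It is the abstract MPC algorithm of [5] applied to problem (4).

> **Algorithm 1**
>
> **Input:** horizon $N$ and the law $\mu^{cl}_0$ of $X_0$.
>
> **for** $j=0,1,\dots$
> 1. Solve (4) for the initial law $\mu_j^{cl}$, and let $\pi_0$ be the first optimal feedback law.
> 2. Let $\mu_{j+1}^{cl}$ be the predicted law of $X(1)$.
> 3. Measure $x_j=X^{cl}(j)$ and apply $U^{cl}(j)=\pi_0(x_j)$.

By construction, $\mu_j^{cl}$ is the law of $X^{cl}(j)$. Steps 1 and 2 use no measurements and can be done offline, like the constraint tightening in [1].

To show that Step 1 is well defined, we first study the penalized problem
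$$\min_{\mathbf V}\ \sum_{k=0}^{N-1}\kappa_k+\Lambda\sum_{k=1}^N\ \sum_{i:\,n_i\le k}r_i(X(k))_+ \tag{10}$$
with $\Lambda>0$. We use Lagrangian dynamic programming, cf. [14], [15].

Let $Tf(y)=\mathbb Ef(y+W(0))$. For a number $\beta\in(0,1]$, fixed in Lemma 4.3, and Borel functions $f$, let
$$[f]=\sup_{x,x'}\frac{|f(x)-f(x')|}{1+\beta|x-x'|}.$$
Since $T$ contains a Gaussian convolution, $Tf$ is real analytic whenever $f$ has linear growth. Differentiating the Gaussian kernel bounds the first and second derivatives of $Tf$ by $C[f]$, uniformly in $\beta$. In particular, $\mathrm{Lip}(T\varphi_i(\cdot,t))\le C_0$ for all $i$ and $t$. Put $L_0=(\mathrm{Lip}(g)+C_0m\Lambda)/(1-a)$.

**Definition 3.1.** An *extremal* on horizon $N$ consists of a trajectory $(X,V)$ with smooth initial state, a terminal function $h$ with $\mathrm{Lip}(h)\le aL_0$, and multipliers $\lambda_1,\dots,\lambda_N\in[0,\Lambda]^m$, subject to two conditions. Put $t_{k,i}=t_i(X(k))$ and $f_k=g+\sum_i\lambda_{k,i}\varphi_i(\cdot,t_{k,i})$.

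(i) With the functions $f_k$ held fixed, the control minimizes
$$\sum_{k=0}^{N-1}\mathbb E\big[|V(k)|^2+f_{k+1}(X(k+1))\big]+\mathbb Eh(X(N)). \tag{11}$$

(ii) For $k<n_i$ we have $\lambda_{k,i}=0$. For $k\ge n_i$, the number $\lambda_{k,i}$ maximizes $\lambda\, r_i(X(k))$ over $\lambda\in[0,\Lambda]$.

The dynamic programming recursion for (11) is
$$h_N=h,\qquad H_k=T(f_{k+1}+h_{k+1}),\qquad h_k(x)=\min_v\{|v|^2+H_k(A_Kx+Gv)\}. \tag{12}$$
It satisfies
$$\mathrm{Lip}(H_k)\le\mathrm{Lip}(g)+C_0|\lambda_{k+1}|_1+\mathrm{Lip}(h_{k+1}),\qquad\mathrm{Lip}(h_k)\le a\,\mathrm{Lip}(H_k). \tag{13}$$
Hence $\mathrm{Lip}(H_k)\le L_0$ and $\|\nabla^2H_k\|\le C$.

Let $v_k(x)$ be a Borel selection of minimizers in (12). Then
$$2v_k(x)+G^\top\nabla H_k(A_Kx+Gv_k(x))=0,\qquad|v_k(x)|\le M:=\|G\|L_0/2. \tag{14}$$
Define the gap
$$\gamma_k(x,v)=|v|^2+H_k(A_Kx+Gv)-h_k(x)\ge0.$$
The objective (11) equals $\mathbb Eh_0(X(0))+\sum_k\mathbb E\gamma_k(X(k),V(k))$. So condition (i) says that all gaps vanish almost surely.

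It follows that the restriction of an extremal to an interval $[j,j']$ is again an extremal, with terminal function $h_{j'}$. Here we reset $\lambda_{j+k,i}$ to zero for $k<n_i$, which changes (11) only by a constant.

In the VaR case, $H_k$ need not be convex and $v_k$ may jump. The next lemma shows that the gap still grows quadratically on average. It is a variant of stability arguments for optimal transport maps, cf. [17].

**Lemma 3.2.** Let $H$ be continuously differentiable with $\mathrm{Lip}(H)\le L_0$, and define $h,v,\gamma$ from $H$ as above. For every smooth $X$ and every square integrable $V$,
$$\mathbb E|V-v(X)|\le C\,(\mathbb E\gamma(X,V))^{1/2}.$$
If $v'$ belongs to a second such function $H'$, then $\mathbb E|v(X)-v'(X)|\le C\,\mathrm{Lip}(H-H')$.

*Proof.* Given an input vector $u$, put $w=A_K^{-1}Gu$. Use the control $V-u$ at $X+w$ and the control $v(X)+u$ at $X-w$. This gives
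$$h(X+w)\le h(X)+\gamma(X,V)-2V^\top u+|u|^2,$$
$$h(X-w)\le h(X)+2v(X)^\top u+|u|^2.$$
Adding these, and repeating the argument for $-u$, yields
$$2|(V-v(X))^\top u|\le\gamma(X,V)+2|u|^2+\chi(X-w)-\chi(X),$$
where $\chi=h(\cdot+w)-h$.

We have $|\chi|\le L_0|w|$, and the laws of $X-w$ and $X$ differ by at most $C|w|$ in total variation. The right-hand side therefore has expectation at most $\mathbb E\gamma(X,V)+C|u|^2$. Taking $u$ along each coordinate axis and optimizing its length proves the first claim.

For the second claim, let $D=H-H'$. Then
$$\gamma(x,v'(x))+\gamma'(x,v(x))=D(A_Kx+Gv'(x))-D(A_Kx+Gv(x)).$$
So the first claim gives $(\mathbb E|v(X)-v'(X)|)^2\le C\,\mathrm{Lip}(D)\,\mathbb E|v(X)-v'(X)|$. ∎

In particular, every extremal is a state feedback: $V(k)=v_k(X(k))$ almost surely.

**Lemma 3.3.** For every smooth square integrable initial state, (10) has a solution. Every solution is an extremal with $h=0$.

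*Proof.* The objective of (10) is the maximum of
$$\mathcal L(\mathbf V,\lambda)=\sum_k\kappa_k+\sum_k\lambda_k^\top r(X(k))$$
over all $\lambda\in[0,\Lambda]^{mN}$ with $\lambda_{k,i}=0$ for $k<n_i$.

Given two controls and convex weights, there is a third control for which $\mathcal L$ is at most the weighted average, for all $\lambda$. In the VaR case we choose between the two at random, and in the CVaR case we take their convex combination. Since $\mathcal L$ is affine in $\lambda$ on a compact box, Fan's minimax theorem [18] shows that the value of (10) equals $\inf_{\mathbf V}\mathcal L(\mathbf V,\lambda^*)$ for some $\lambda^*$. Every solution forms a saddle point with $\lambda^*$. This gives condition (ii) and, by (7), condition (i).

In the CVaR case a solution exists because the objective is continuous, convex and coercive on a Hilbert space.

In the VaR case, $\mathcal L(\cdot,\lambda^*)$ has the form (11), so the expected gaps tend to zero along a minimizing sequence. By Lemma 3.2 and induction on $k$, the state laws converge in total variation to those of the feedback $(v_k)$. Thus both $r$ and $\mathcal L(\cdot,\lambda^*)$ converge to their values under this feedback, which therefore solves (10). ∎

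## IV. EXPONENTIAL TURNPIKE PROPERTY

### A. Bounded Multipliers

We start with a dissipation inequality along an extremal.

**Lemma 4.1.** Let $(X,V)$ be an extremal, and let $(\tilde X,\tilde V)$ be any trajectory driven by the same noise. In the VaR case put
$$\Phi_k=\mathbb E[h_k(\tilde X(k))-h_k(X(k))],\qquad\Gamma_k=\mathbb E\gamma_k(\tilde X(k),\tilde V(k)).$$
In the CVaR case put
$$\Phi_k=\mathbb E[\nabla h_k(X(k))^\top(\tilde X(k)-X(k))],\qquad\Gamma_k=\mathbb E|\tilde V(k)-V(k)|^2.$$
Then $|\Phi_k|\le\mathrm{Lip}(h_k)\,\mathbb E|\tilde X(k)-X(k)|$ and
$$\Gamma_k+\Phi_k-\Phi_{k+1}\le\tilde\kappa_k-\kappa_k+\lambda_{k+1}^\top\big(r(\tilde X(k+1))-r(X(k+1))\big). \tag{15}$$

*Proof.* The bound on $\Phi_k$ is immediate. In the VaR case, (15) holds with equality by the definition of $\gamma_k$.

In the CVaR case, $f_k$ and $h_k$ are Lipschitz, so their gradients exist almost surely at $X(k)$. We drop the index $k$ on random variables and write $X^+=X(k+1)$. The envelope formula gives $\nabla h_k(X)=A_K^\top\nabla H_k(Y)$. By (14) and the independence of $W(k)$,
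$$\begin{aligned}\Phi_k&=\mathbb E[\nabla H_k(Y)^\top(\tilde Y-Y)]+2\mathbb E[V^\top(\tilde V-V)]\\&=\Phi_{k+1}+\mathbb E[\nabla f_{k+1}(X^+)^\top(\tilde X^+-X^+)]+\mathbb E|\tilde V|^2-\mathbb E|V|^2-\Gamma_k.\end{aligned}$$
The function $g$ is convex, and $\alpha^{-1}\mathbf 1\{c_i^\top X^+>t_{k+1,i}\}$ is a subgradient of CVaR at $c_i^\top X^+$. The corresponding subgradient inequalities give (15). ∎

**Lemma 4.2.** There is $\Lambda_0$, independent of $N$ and $\Lambda$, such that $|\lambda_k|_1\le\Lambda_0$ for every extremal from $X_0$ with $h=0$.

*Proof.* No constant in this proof depends on $\Lambda$. Apply Lemma 4.1 with $\tilde X=\bar X$. Put $\zeta_k=\sigma|\lambda_{k+1}|_1+\kappa_k$ and $\zeta^*=\max_k\zeta_k$. Since $\lambda_k^\top r(X(k))\ge0$, (8) and (15) give
$$\Phi_{k+1}-\Phi_k\ge\zeta_k-\bar C,\qquad\Phi_0=\Phi_N=0. \tag{16}$$
By (5) and (13),
$$|\Phi_k|\le C\Big(1+\sum_{j\ge k}a^{j-k}\zeta_j\Big)\Big(1+\sum_{j<k}a^{k-j}\zeta_j^{1/2}\Big). \tag{17}$$

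Let $\Phi$ be maximal at $k_1$. Summing (16) gives $\zeta_j\le\bar C(j-k_1+1)$ for $j\ge k_1$. Hence (17) yields $\max\Phi\le C(1+\sqrt{\zeta^*})$.

Let $\Phi$ be minimal at $k_2$. In the same way, $\zeta_j\le\bar C(k_2-j)$ for $j<k_2$. For an integer $1\le q\le k_2$, (16) and (17) then give
$$-\min\Phi\le\bar Cq+|\Phi_{k_2-q}|\le Cq\,(q+a^q\zeta^*).$$
The final bound also holds for $q>k_2$, because $-\Phi_{k_2}\le\bar Ck_2$.

Fix $q$ with $Cqa^q\le1/2$. By (16),
$$\zeta^*\le\bar C+\max\Phi-\min\Phi\le C+C\sqrt{\zeta^*}+\zeta^*/2,$$
so $\zeta^*$ is bounded. ∎

From now on $\Lambda=\Lambda_0+1$. By Definition 3.1(ii), $\lambda_{k,i}<\Lambda$ implies $r_i(X(k))\le0$ for $k\ge n_i$. For $k<n_i$ the constraints hold by (8). Thus every solution of (10) from $X_0$ is feasible for (4), and the two problems have the same solutions.

Fix any number
$$b\ge\max\Big\{\|X_0\|_2,\ \frac{\|G\|M+\|W(0)\|_2}{1-a}\Big\}.$$
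We only consider extremals with $\|X(0)\|_2\le b$. By (14), they satisfy $\|X(k)\|_2\le b$ for all $k$. Constants may now depend on $\Lambda$ and $b$.

### B. Observability of the Multipliers

The next lemma applies the argument of Hairer and Mattingly [19] to the difference of two states.

**Lemma 4.3.** There are $\beta\in(0,1]$ and $\vartheta\in[a,1)$ such that
$$|Tf(A_Kx+Gv)-Tf(A_Kx'+Gv')|\le\vartheta\,[f]\,(1+\beta|x-x'|)$$
for all $f,x,x'$ and all $|v|,|v'|\le M$.

*Proof.* Denote the two arguments of $Tf$ by $y,y'$, and put $R_0=4\|G\|M/(1-a)$.

If $|x-x'|\le R_0$, then $|y-y'|\le R_0$. We can couple the Gaussian components of two disturbances so that $y+W=y'+W'$ with probability at least some fixed $\varepsilon_0>0$. The left-hand side is then at most $[f](1-\varepsilon_0+\beta(R_0+2\mathbb E|W|))$. Choose $\beta$ so that this is at most $[f](1-\varepsilon_0/2)$.

If $|x-x'|>R_0$, then $|y-y'|\le\frac{1+a}2|x-x'|$. Taking $W=W'$ gives the claim with the factor $(1+\beta\frac{1+a}2R_0)/(1+\beta R_0)<1$. ∎

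Consider two extremals on the same horizon, the second marked by primes. Put $\omega=0$ if $h=h'=0$, and $\omega=1$ otherwise. Define $D_k=H_k-H_k'$ and
$$\tau_k=|t_k-t_k'|,\qquad z_k=|\lambda_k-\lambda_k'|+\tau_k+[h_k-h_k']\qquad(1\le k\le N),$$
$$o_k=\|G^\top\nabla D_k(Y'(k))\|_2\quad(0\le k<N),\qquad o_N=\omega.$$
Quantities with indices outside their range are zero.

The $z_k$ are uniformly bounded, and $[f_k-f_k']\le C(|\lambda_k-\lambda_k'|+\tau_k)$. So the first two derivatives of $D_k$ are bounded by $Cz_{k+1}$. Inserting each minimizer into the other problem gives
$$D_k(A_Kx+Gv_k(x))\le h_k(x)-h_k'(x)\le D_k(A_Kx+Gv_k'(x)). \tag{18}$$
With Lemma 4.3, this implies
$$[h_k-h_k']\le\vartheta\,[h_{k+1}-h_{k+1}']+C(|\lambda_{k+1}-\lambda_{k+1}'|+\tau_{k+1}). \tag{19}$$

The number $o_k$ measures how far the second control is from satisfying the optimality condition (14) of the first. The following lemma shows that a change of the multipliers must appear in these residuals. It takes the place of a constraint qualification.

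**Lemma 4.4.** For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for every pair of extremals and $1\le k\le N$,
$$|\lambda_k-\lambda_k'|\le\sum_{|j-k|\le n}\big(\varepsilon z_j+C_\varepsilon(o_j+\tau_j)\big).$$

*Proof.* Suppose not. Then there is a sequence of pairs and indices $k$ such that, with $Z=\sum_{|j-k|\le n}z_j>0$,
$$|\lambda_k-\lambda_k'|\ge\varepsilon Z,\qquad Z^{-1}\sum_{|j-k|\le n}(o_j+\tau_j)\to0.$$
We pass to subsequences freely. We may assume that $q=\min\{k,n\}$ is constant, and that $k=N$ holds either always or never. Relabel the times $k-q,\dots,k$ as $0,\dots,q$.

*Step 1: limits.* For $1\le j\le q$ we may assume $(\lambda_j-\lambda_j')/Z\to\xi_j$ and $t_j'\to\bar t_j$. Then $\xi_q\ne0$, and $\xi_{q,i}=0$ whenever $n_i>q$.

Normalize the functions $(f_{j+1}+h_{j+1}-f_{j+1}'-h_{j+1}')/Z$ to vanish at the origin. They are then bounded by $C(1+|x|)$, so they have weak-$*$ limits in $L^\infty$ with this weight. Hence, up to additive constants, $D_j/Z$ converges pointwise to a real analytic Lipschitz function $\bar D_j$, for $0\le j\le q$. By the derivative bounds, the functions and their gradients converge locally uniformly.

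If $k=N$, then $D_q$ is not defined, and we put $\bar D_q=0$. In this case $\omega/Z\to0$, so $h=h'=0$ eventually.

*Step 2: each $\bar D_j$ is invariant under translations in $\mathcal R_1$.* By (14),
$$X'(j)=A_K^{-1}\big(Y'(j)+\tfrac12GG^\top\nabla H_j'(Y'(j))\big).$$
So $X'(j)$ is the image of $Y'(j)$ under a $C$-Lipschitz map. Such a map enlarges Lebesgue measure by at most a fixed factor, and $X'(j)$ has a bounded density. Hence the $Y'(j)$ have uniformly bounded densities.

Their laws are tight, so they converge weakly to an absolutely continuous probability measure. Since $o_j/Z\to0$, the analytic function $G^\top\nabla\bar D_j$ vanishes almost everywhere for this measure. It thus vanishes on a set of positive Lebesgue measure, and hence everywhere.

By (18), it follows that $(h_j-h_j')/Z\to\bar D_j(A_K\,\cdot)$ up to constants. Since $\tau_j/Z\to0$, dominated convergence gives, for $1\le j\le q$,
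$$\bar D_{j-1}=T\psi_j+\text{const},\qquad\psi_j(x)=\sum_i\xi_{j,i}\,\varphi_i(x,\bar t_{j,i})+\bar D_j(A_Kx). \tag{20}$$

*Step 3: propagation.* Suppose that $\bar D_{j-1}$ is invariant under $\mathcal R_j$, and let $w\in\mathcal R_j$. By (20), $T$ annihilates the bounded function $\psi_j(\cdot+w)-\psi_j$.

Wiener's theorem states that the translates of an integrable function span a dense subspace of $L^1$ if its Fourier transform has no zeros [20, Chapter 9]. By Assumption 2.2(ii), we therefore have, almost everywhere,
$$\sum_i\xi_{j,i}\big(\varphi_i(x+w,\bar t_{j,i})-\varphi_i(x,\bar t_{j,i})\big)=\bar D_j(A_Kx)-\bar D_j(A_Kx+A_Kw). \tag{21}$$

The right-hand side is analytic. On the left, the terms with $c_i^\top w=0$ vanish. Every other difference is locally affine off two hyperplanes, namely $\{c_i^\top x=\bar t_{j,i}\}$ and its translate by $-w$. Across each of them it has a jump (VaR) or a kink (CVaR). By (9), all these hyperplanes are distinct when $w$ is small, so the singularities cannot cancel.

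We conclude that $\xi_{j,i}\,c_i^\top w=0$ for all $i$ and all small $w\in\mathcal R_j$. By linearity, this holds for all $w\in\mathcal R_j$. In other words,
$$\xi_{j,i}=0\quad\text{whenever }n_i\le j. \tag{22}$$
The left-hand side of (21) thus vanishes, and $\bar D_j$ is invariant under $A_K\mathcal R_j$. By Step 2, it is invariant under $\mathcal R_1+A_K\mathcal R_j=\mathcal R_{j+1}$.

Step 2 starts this induction at $j=1$. So (22) holds for $j=q$. With Step 1, this gives $\xi_q=0$, a contradiction. ∎

### C. Decay of Sensitivity

In the VaR case, let $d(\mu,\mu')=\sup_{[f]\le1}\int f\,\mathrm d(\mu-\mu')$. In the CVaR case, let $d$ be the Wasserstein distance of order 2. Write $\mu_k$ for the law of $X(k)$.

The next proof combines Lemma 4.4 with the energy method used for monotone mean field games [10]. Here the monotonicity comes from complementary slackness.

**Theorem 4.5.** Under Assumption 2.2, there are $C$ and $\theta\in(0,1)$ such that any two extremals on any horizon $N$, with $\|X(0)\|_2,\|X'(0)\|_2\le b$, satisfy
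$$d(\mu_k,\mu_k')+z_k+|\kappa_k-\kappa_k'|\le C\big(\theta^kd(\mu_0,\mu_0')+\theta^{N-k}\omega\big),\qquad0\le k\le N.$$
For $k\ge1$, the same bound holds for $\|\mu_k-\mu_k'\|_{TV}$.

*Proof.* Drive both extremals by the same noise. In the VaR case put $d_k=d(\mu_k,\mu_k')$. In the CVaR case, couple the initial states optimally and put $d_k=\|X(k)-X'(k)\|_2$. In both cases $d_0=d(\mu_0,\mu_0')$ and $d_k\ge d(\mu_k,\mu_k')$.

Apply Lemma 4.1 to each extremal, with the other as comparison trajectory. Put $I_k=-\Phi_k-\Phi_k'$ and $e_k=(\Gamma_k+\Gamma_k')^{1/2}$. Definition 3.1(ii) gives
$$(\lambda_k-\lambda_k')^\top\big(r(X(k))-r(X'(k))\big)\ge0.$$
Adding the two inequalities (15) therefore yields
$$e_k^2\le I_k-I_{k+1}. \tag{23}$$

Clearly $|I_N|\le C\omega$. We claim that, for $k<N$,
$$d_{k+1}\le\vartheta d_k+Ce_k,\qquad|\kappa_k-\kappa_k'|\le C(d_k+e_k), \tag{24}$$
$$\tau_{k+1}+\|\mu_{k+1}-\mu_{k+1}'\|_{TV}\le Cd_{k+1},\qquad o_k\le C(e_k+d_{k+1}), \tag{25}$$
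$$|I_k|\le Cd_k(d_{k+1}+z_{k+1}). \tag{26}$$

*VaR case.* Lemma 3.2 gives $\mathbb E|V(k)-v_k'(X(k))|\le Ce_k$. For $[f]\le1$, Lemma 4.3 then yields
$$\int f\,\mathrm d(\mu_{k+1}-\mu_{k+1}')\le Ce_k+\int Tf(A_Kx+Gv_k'(x))\,\mathrm d(\mu_k-\mu_k')\le Ce_k+\vartheta d_k.$$
The bound on $\kappa_k-\kappa_k'$ follows in the same way, since $[\,|v_k'|^2]\le M^2$ and $[g]<\infty$. This proves (24).

Next, $\tau_k=0$, and $d$ dominates the total variation distance. The function $\gamma_k(X'(k),\cdot)$ is nonnegative and has a $C$-Lipschitz gradient. By (14), this gradient equals $G^\top\nabla D_k(Y'(k))$ at $V'(k)$. One gradient step therefore shows $o_k^2\le C\Gamma_k$, which proves (25).

Finally, $|I_k|\le[h_k-h_k']\,d_k$, so (19) gives (26).

*CVaR case.* Here $e_k^2=2\mathbb E|V(k)-V'(k)|^2$, so (24) follows from (5) and (14).

We have $\|Y(k)-Y'(k)\|_2=d_{k+1}$, so the smoothness of $W(k)$ gives the total variation bound. The quantiles $t_{k+1,i}$ and $t_{k+1,i}'$ lie in a fixed interval on which the densities are bounded from below. This gives the bound on $\tau_{k+1}$. Also, by (14),
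$$G^\top\nabla D_k(Y')=G^\top\big(\nabla H_k(Y')-\nabla H_k(Y)\big)+2(V'-V),$$
which completes (25).

Finally, (26) follows from
$$I_k=\mathbb E\big[(\nabla H_k(Y)-\nabla H_k'(Y'))^\top A_K(X-X')\big].$$

*Weighted summation.* Fix $k_0$ and put
$$w_k=e^{-\eta|k-k_0|},\qquad\|x\|_w^2=\sum_kw_k|x_k|^2,\qquad\mathcal B^2=w_0d_0^2+w_N\omega.$$
We take $0<\eta\le\eta_0$, where $\eta_0$ is fixed with $\vartheta e^{\eta_0/2}<1$. The constants below do not depend on $\eta$ or $k_0$.

From (24), (19), (25) and Lemma 4.4 we obtain
$$\|d\|_w\le C(\|e\|_w+\mathcal B),$$
$$\|z\|_w\le C(\|\lambda-\lambda'\|_w+\|d\|_w+\mathcal B),$$
$$\|\lambda-\lambda'\|_w\le C\varepsilon\|z\|_w+CC_\varepsilon(\|e\|_w+\|d\|_w+\mathcal B).$$
Fixing a small $\varepsilon$ gives
$$\|d\|_w+\|z\|_w\le C(\|e\|_w+\mathcal B). \tag{27}$$

Now multiply (23) by $w_k$ and sum by parts. Using $|w_k-w_{k-1}|\le C\eta w_k$, (26) and (27), we get
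$$\begin{aligned}\|e\|_w^2&\le w_0I_0-w_{N-1}I_N+\sum_{k=1}^{N-1}(w_k-w_{k-1})I_k\\&\le C\mathcal B(\|e\|_w+\mathcal B)+C\eta(\|e\|_w+\mathcal B)^2.\end{aligned}$$
For a small fixed $\eta$, this implies $\|e\|_w\le C\mathcal B$. Since $w_{k_0}=1$, the claim at $k=k_0$ follows from (24), (25) and (27), with $\theta=e^{-\eta/2}$. ∎

### D. Turnpike Property and Dissipativity

**Theorem 4.6.** Under Assumption 2.2, there are a feedback $\pi^s$, a law $\mu^s$ that is invariant under $\pi^s$ and satisfies (3), and constants $C$ and $\theta\in(0,1)$ with the following property. For every $N$, problem (4) has a unique solution $(X^*,U^*)$. It is a state feedback, and for $0\le k<N$,
$$\|\mathrm{law}(X^*(k))-\mu^s\|_{TV}+\mathbb E|U^*(k)-\pi^s(X^*(k))|\le C(\theta^k+\theta^{N-k}).$$

*Proof.* Existence and the feedback form follow from Lemmas 3.2, 3.3 and 4.2. By Theorem 4.5 with $d_0=\omega=0$, two solutions have the same functions $f_k$, so they coincide.

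Call $\min\{k,N-k\}$ the *depth* of time $k$ in an extremal. Take two extremals, with possibly different horizons, and in each a time of depth at least $q>n$. Restrict them to the windows of length $2q$ centered at these times. By Theorem 4.5, their values of $\mu_k$, $\kappa_k$ and $H_k$ at the centers differ by at most $C\theta^q$. Here laws are compared in total variation and the $H_k$ in the Lipschitz seminorm.

These quantities therefore have limits $\mu^s$, $\kappa^s$ and $H^s$ as the depth tends to infinity, with $H^s$ defined up to a constant. Every extremal satisfies
$$\|\mu_k-\mu^s\|_{TV}+|\kappa_k-\kappa^s|+\mathrm{Lip}(H_k-H^s)\le C(\theta^k+\theta^{N-k}). \tag{28}$$
For depths up to $n$, this holds because the left-hand side is bounded.

Let $v^s$ be a minimizer associated with $H^s$, and put $\pi^s(x)=Kx+S^{-1/2}v^s(x)$. Lemma 3.2 and (28) give the estimate for the controls.

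Finally, let the depth tend to infinity along solutions of (4). Passing to the limit in (5) shows that $\mu^s$ is invariant under $\pi^s$. Since second moments are bounded, we also get $r(\mu^s)\le0$ and $\kappa^s=\int(|v^s|^2+g)\,\mathrm d\mu^s$. ∎

By (6), the stage cost of this stationary pair is $\ell^s=\mathrm{Tr}(P\Sigma_W)+\kappa^s$. We can now verify the dissipativity notion of [1, Definition 4.5], whether or not the constraints are active.

**Corollary 4.7.** Under Assumption 2.2, there is a bounded law-invariant function $\mathcal S$ such that
$$\ell(X,U)-\ell^s+\mathcal S(X)-\mathcal S(AX+BU+W)\ge0$$
for all $X$ satisfying (3) and all $U$, with $W$ independent of $(X,U)$. Hence every trajectory satisfying (3) has
$$\liminf_{L\to\infty}\frac1L\sum_{k=0}^{L-1}\ell(X(k),U(k))\ge\ell^s.$$

*Proof.* Following Willems [21], let $\mathcal S(X)$ be the supremum of $\sum_{k<L}(\ell^s-\ell(X(k),U(k)))$. The supremum runs over all $L\ge0$ and all trajectories from $X$ that satisfy (3) for $k<L$. Then $\mathcal S\ge0$, and concatenating controls gives the dissipation inequality. It remains to bound $\mathcal S$ from above.

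Enlarge $b$ so that $\|X\|_2>b$ implies $\ell(X,U)\ge\ell^s$. This does not change the limits in (28). Let $k_1$ and $k_2$ be the first and last times in $\{1,\dots,L-1\}$ with $\|X(k)\|_2\le b$. If there are none, the sum is at most $\ell^s$.

Otherwise, the terms with $k\notin[k_1,k_2)$ contribute at most $2\ell^s$. On $[k_1,k_2]$ the trajectory has a smooth initial state and incurs no penalty in (10). By Lemma 3.3 and (28),
$$\sum_{k=k_1}^{k_2-1}\kappa_k\ge(k_2-k_1)\kappa^s-C.$$
Since $F(X(k_2))\le C$, (6) shows that the terms with $k\in[k_1,k_2)$ contribute at most $C$. ∎

## V. CLOSED-LOOP GUARANTEES

### A. Recursive Feasibility

We first run Algorithm 1 with (10) in place of (4). This is always possible by Lemma 3.3. The closed-loop states are smooth and satisfy $\|X^{cl}(j)\|_2\le b$, and each open-loop solution is unique by Theorem 4.5.

Let $\mu_j^L$ and $\kappa_j^L$ belong to the solution of (4) from $X_0$ on horizon $L$. The following telescoping argument is standard in regret analysis, cf. [7], [22].

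**Lemma 5.1.** For $L\ge j+N$ we have $d(\mu_j^{cl},\mu_j^L)\le C\theta^N$.

*Proof.* For $0\le i\le j$, let $\nu^i_k$ be the state laws of the solution of (10) that starts from $\mu_i^{cl}$ at time $i$ and ends at time $L$.

Its restriction to $[i,i+N]$ has the same initial law as the MPC prediction at time $i$. Theorem 4.5 gives $d(\nu_{i+1}^i,\mu_{i+1}^{cl})\le C\theta^N$. For $i<j$, a second application on $[i+1,L]$, now with $\omega=0$, gives
$$d(\nu_j^i,\nu_j^{i+1})\le C\theta^{j-i-1}\theta^N.$$
Sum over $i<j$, and use $\nu_j^0=\mu_j^L$ and $\nu_j^j=\mu_j^{cl}$. ∎

**Theorem 5.2.** Under Assumption 2.2, there is $N_0$ such that Algorithm 1 is recursively feasible for all $N\ge N_0$. In each step, (4) has a unique solution, which is a state feedback and coincides with the solution of (10).

*Proof.* Compare the penalized prediction at time $j$ with the restriction to $[j,j+N]$ of the solution from $X_0$ on horizon $L=j+N$. Both have terminal function zero. By Theorem 4.5 and Lemma 5.1, their multipliers differ by at most $C\theta^N$ over the whole horizon.

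Choose $N_0\ge n$ with $C\theta^{N_0}<1$. By Lemma 4.2, the predicted multipliers are then less than $\Lambda_0+1=\Lambda$. So the prediction satisfies constraint $i$ at all steps $k\ge n_i$.

For $k<n_i$, the law of $c_i^\top X(k)$ does not depend on the control. At $j=0$ the constraint holds by (8). For $j\ge1$ it holds by induction, because the previous prediction satisfies it at step $k+1\le N$.

The solution of (10) is thus feasible for (4), and so it is the unique solution of (4). ∎

### B. Constraint Satisfaction and Stability

**Theorem 5.3.** Let Assumption 2.2 hold and $N\ge N_0$. Then, for all $i$ and $j$,
$$\rho(c_i^\top X^{cl}(j))\le p_i,\qquad\|\mu_j^{cl}-\mu^s\|_{TV}\le C(\theta^j+\theta^N).$$

*Proof.* The first claim is the constraint at $k=0$ of the problem solved at time $j$.

The second is trivial for $j=0$. For $j\ge1$, let $L=j+N$. Compare the prediction at time $j-1$ with the restriction to the same interval of the solution on horizon $L$. Lemma 5.1 and Theorem 4.5 at $k=1$ give $\|\mu_j^{cl}-\mu_j^L\|_{TV}\le C\theta^N$. Now apply (28). ∎

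### C. Averaged and Transient Performance

**Theorem 5.4.** Let Assumption 2.2 hold and $N\ge N_0$, and write $\ell_j^{cl}=\ell(X^{cl}(j),U^{cl}(j))$. Then
$$\ell^s\le\liminf_{L\to\infty}\frac1L\sum_{j=0}^{L-1}\ell_j^{cl}\le\limsup_{L\to\infty}\frac1L\sum_{j=0}^{L-1}\ell_j^{cl}\le\ell^s+C\theta^N. \tag{29}$$
Moreover, for every $L\ge1$,
$$\sum_{j=0}^{L-1}\ell_j^{cl}+\mathcal V_N(X^{cl}(L))\le\mathcal V_{L+N}(X_0)+CL\theta^N. \tag{30}$$

*Proof.* Compare the MPC predictions with restrictions of the solution on horizon $L+N$. For $j<L$, Lemma 5.1 and Theorem 4.5 at $k=0$ give
$$|\kappa_j^{cl}-\kappa_j^{L+N}|\le C\theta^N. \tag{31}$$
For the prediction at time $L$ we have $\omega=0$, so its $k$-th cost differs from $\kappa_{L+k}^{L+N}$ by at most $C\theta^k\theta^N$. Summing these bounds and using (6) proves (30).

By (28) and (31), $|\kappa_j^{cl}-\kappa^s|\le C(\theta^j+\theta^N)$. Since $F(X^{cl}(j))$ is bounded, (6) gives the upper bound in (29). The lower bound follows from Corollary 4.7 and Theorem 5.3. ∎

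The left-hand side of (30) is the cost of running MPC for $L$ steps and then completing its current plan. Thus a horizon of order $\log(L/\varepsilon)$ keeps the *total* loss against the best admissible control below $\varepsilon$. The scheme needs no knowledge of $\mu^s$, $\pi^s$ or the set of active constraints.

## VI. A RISK-NEUTRAL EXAMPLE

For $\rho=\mathbb E$ the functions $\varphi_i$ are linear, so (21) contains no singularity. We show that Theorem 4.6 is then false. Take $g=0$ and
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad Q=I,\quad R=4,\qquad\rho(X_1(k)+X_2(k))\le-2.$$
Let $W(k)\sim\mathcal N(0,s^2I)$ and $X_0\sim\mathcal N((-\frac54,-\frac54)^\top,s^2I)$. Then $P=\mathrm{diag}(4,3)$, $S=8$ and $K=(0,-\frac12)$.

The control $U=KX-\frac58$ keeps the mean constant, so it is strictly feasible for $\rho=\mathbb E$. For small $s$ it is also strictly feasible for VaR and CVaR. For these two risk measures, Theorem 4.6 therefore applies.

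Now let $\rho=\mathbb E$. By Jensen's inequality, the optimal $u_k=U(k)-KX(k)$ is deterministic. Put $y_k=\mathbb EX_1(k)+1$, with $y_{-1}=y_0=-\frac14$. Problem (4) becomes the strictly convex program
$$\min\ \frac12\sum_{k=0}^{N-1}u_k^2,\qquad u_k=y_{k+1}-\frac{y_{k-1}}2-\frac12,\qquad y_k+y_{k-1}\le0\quad(1\le k\le N).$$
With $u_N=u_{N+1}=\lambda_{N+1}=0$, its stationarity conditions are
$$u_{k-1}-\tfrac12u_{k+1}+\lambda_k+\lambda_{k+1}=0,\qquad1\le k\le N. \tag{32}$$

Let $N\ge5$ be odd and $\delta=1/(N+6)$. Set $y_k=(-1)^{k+1}\delta$ for $1\le k\le N$. This point is feasible, and only the first constraint is inactive. It gives
$$u_0=\delta-\tfrac38,\qquad u_1=-\delta-\tfrac38,\qquad u_k=\tfrac12\big((-1)^k\delta-1\big)\quad(2\le k<N).$$
Substitution verifies (32) for the nonnegative multipliers
$$\lambda_1=0,\qquad\lambda_2=\tfrac18-\tfrac34\delta,\qquad\lambda_N=\tfrac12(1-\delta),$$
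$$\lambda_k=\begin{cases}(k+3)\delta/4,&k\text{ odd},\\(N-k+3)\delta/4,&k\text{ even},\end{cases}\qquad3\le k<N.$$
The optimal solution therefore satisfies
$$\mathbb EX_1^*(k)=-1+\frac{(-1)^{k+1}}{N+6},\qquad1\le k\le N.$$

The states are Gaussian with bounded variances. So any two consecutive laws differ by at least $c/N$ in total variation, for some $c>0$. No stationary law can be exponentially close to them in the middle of the horizon.

The same calculation applies to VaR and CVaR when $s=0$, since the states of a deterministic control are then deterministic. For CVaR, randomization does not help, by convexity. So the noise in Assumption 2.2(ii) cannot be dropped either.

## VII. CONCLUSION

Under Assumption 2.2, problems with active chance or CVaR state constraints are stochastically dissipative and have the exponential turnpike property. For long enough horizons, MPC without terminal constraints is recursively feasible and meets the constraints exactly, with an exponentially small loss per step. The regularity behind this comes from noise and risk aversion together, and it fails for constraints in expectation.

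The constants are not explicit, because Lemma 4.4 uses compactness. A quantitative version would show how the required horizon grows as the noise decreases. Input constraints, singular system matrices, and risk measures without a jump or kink, such as the entropic value-at-risk, are not covered by our proof.
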